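# A randomized $\tilde O(n+1/\varepsilon)$ approximation algorithm for the Single Source Weber Problem with Limited Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Single Source Weber Problem with Limited Distances (SSWPLD) asks for a point of the plane that minimizes a weighted sum of $n$ truncated Euclidean distances. Righini's algorithm lists the $O(n^2)$ regions cut out by $n$ circles in $O(n^2\log n)$ time and solves one Weber problem per region. At relative accuracy $\varepsilon$ this costs $\tilde O(n^3)$ in total, where $\tilde O$ hides powers of the logarithms of $n$, of $1/\varepsilon$ and of the ratio between the largest and the smallest weight. This paper gives a Monte Carlo algorithm that finds a $(1+\varepsilon)$-approximate solution in total time $\tilde O(n+1/\varepsilon)$, without listing regions or solving Weber problems. In any fixed dimension $d\ge2$ it takes $\tilde O(n+\varepsilon^{-d/2})$ time. Combined with a faster evaluation of the regions, it gives $\tilde O(n+\min\{1/\varepsilon,n^2\})$ in the plane. Under the randomized Strong Exponential Time Hypothesis, the resulting exponent of $n$ at accuracy $\varepsilon=n^{-\alpha}$ is optimal for every $\alpha>0$ in the plane and for every $0<\alpha\le2$ in higher dimension, even with unit weights.

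*Keywords: Weber problem, approximation scheme, conditional lower bound.*

## 1 The problem

An instance consists of $n$ terms. Term $i$ has a center $O_i\in\mathbb R^d$, a radius $r_i>0$ and a weight $w_i>0$. The goal is to find a point attaining

$$z=\min_{X\in\mathbb R^d} f(X),\qquad f(X)=\sum_{i=1}^n w_i\min\{\|X-O_i\|,r_i\}.$$

The SSWPLD is the case $d=2$. For $0<\varepsilon\le1$, a point is *$(1+\varepsilon)$-approximate* if $f(X)\le(1+\varepsilon)z$.

Throughout, $d\ge2$ is fixed and constants may depend on it. We set $\omega=\max_i w_i/\min_i w_i$ and $L=\lceil\log_2(2n\omega/\varepsilon)\rceil$, and $\tilde O$ hides a factor $L^{O(1)}$. Time is counted on a real RAM with square roots and biased coins. Bit complexity is treated in Section 3.4. No general position assumption is made.

Drezner, Mehrez and Wesolowsky [7] reduced the SSWPLD to one ordinary Weber problem for each of the $O(n^2)$ regions defined by the circles. Aloise, Hansen and Liberti [2] and Venkateshan [17] repaired the enumeration for special configurations. Righini [16] enumerated every region once in $O(n^2\log n)$ time, and pointed out that the Weber problems dominate the total cost. Liu and Jiang [13] applied region enumeration to other truncated convex functions.

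The logarithm in the enumeration can already be removed: Amato, Goodrich and Ramos [4] construct arrangements of curves in optimal time. Petručeņa [15] recently obtained quadratic time and linear space for the related problem of finding a deepest point among weighted disks. A faster enumeration does not reduce the number of Weber problems, however. These are solved numerically, and with the nearly linear algorithm of Cohen et al. [6] the total time for a $(1+\varepsilon)$-approximate point is $\tilde O(n^3)$.

Other approximation techniques apply to related objectives. Random sampling handles distances with a common cutoff, with samples whose size grows as $\varepsilon^{-2}$ (Feldman and Schulman [9]). Agarwal et al. [1] approximate the maximum of a planar sum of copies of one radial kernel in $O(n\varepsilon^{-4}\log^3n)$ time. Their error is relative to that maximum, so the guarantee differs from ours.

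Section 2 introduces the basic tools and uses them to lower the total cost of the planar enumeration method to $\tilde O(n^2)$. This is a direct use of standard techniques, included to cover very small $\varepsilon$.

Section 3 contains the main result, Theorem 2: a $(1+\varepsilon)$-approximate point is found with probability at least $2/3$ in time $\tilde O(n+\varepsilon^{-d/2})$. In the plane, for polynomially bounded $\omega$, accuracy $1/n$ is thus reached in nearly linear time. At every accuracy $n^{-\alpha}$ with $\alpha<2$, the whole problem is solved polynomially faster than the regions can be listed in the worst case.

Section 4 proves matching lower bounds under the randomized Strong Exponential Time Hypothesis. All results concern approximate optimization. No faster listing of all regions is claimed.

## 2 A speed-up of the existing algorithms

Write $t_+=\max\{t,0\}$ and

$$h_i(X)=r_i-\|X-O_i\|,\qquad g(X)=\sum_i w_i\,h_i(X)_+,\qquad M=\sum_i w_ir_i,\qquad W=\sum_i w_i .$$

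Since $f=M-g$, we maximize $g$. *Ball $i$* and *sphere $i$* are the sets $\{h_i\ge0\}$ and $\{h_i=0\}$.

**Pre-processing.** The first lemma converts relative error into additive error and bounds the search domain.

**Lemma 1** *In $O(n\log n)$ time one can either find a point of cost $0$, or modify the instance, keeping the weights and $z$, so that (i) $M\le5dz$ and (ii) all balls lie in a cube of side $s_0\le2n\max_i r_i$. A point of cost at most $2z$ in the new instance yields, in $O(n)$ time, a point of no larger cost in the original one.*

*Proof.* For each coordinate $j$ let $P_j$ minimize $\sum_iw_i\min\{|x-O_{ij}|,r_i\}$. This function is piecewise linear with at most $3n$ breakpoints, so sorting suffices. Put $U=f(P)$. From

$$\min\{|v_j|,r\}\le\min\{\|v\|,r\}\le\sum_{l}\min\{|v_l|,r\}$$

we get $z\le U\le dz$. If $U=0$ we stop, and if $M\le4U$ then (i) holds.

Otherwise find $\rho$ with $\sum_iw_i\min\{\rho,r_i\}=4U$, again by sorting, and replace $r_i$ by $r_i'=\min\{r_i,\|P-O_i\|+\rho\}$. Then $\sum_iw_ir_i'\le5U$. The new objective $f'$ equals $f$ when $\|X-P\|\le\rho$. When $\|X-P\|>\rho$, the triangle inequality for the distance truncated at $r_i'$ gives

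$$\min\{\|X-O_i\|,r_i'\}\ge\min\{\rho,r_i\}-\min\{\|P-O_i\|,r_i\},$$

so $f(X)\ge f'(X)\ge3U>2z$. Hence $z$ and the points of cost at most $2z$ are unchanged.

For (ii), let $r$ be the largest current radius. In each coordinate, sort the centers and shorten to $2r$ every longer gap between consecutive values. Each group of centers not separated by such a gap is translated rigidly. Open balls of different groups are disjoint both before and after. So $\max g$ is unchanged, and a point with $g>0$ is mapped back by undoing the translation of its group. A point with $g=0$ can be mapped anywhere. $\square$

From now on the instance is pre-processed. By dividing $\varepsilon$ by a constant, we may assume that $L$ exceeds any constant we need. Put

$$\eta=\varepsilon M/L^3 .$$

By (i), every point with $g(X)\ge\max g-O(L^2\eta)$ is $(1+\varepsilon)$-approximate. By (ii), $Ws_0/\eta\le2n^2\omega L^3/\varepsilon=2^{O(L)}$.

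**Cells.** The cube in (ii) is the *root*. Split it recursively into $2^d$ equal closed cubes, down to the first level whose side is at most $\eta/W$. These cubes are the *cells*, and they form $O(L)$ levels. A cell $C$ has side $s_C$ and center $Y_C$.

Term $i$ is *near* $C$ if $\|O_i-Y_C\|\le4\sqrt d\,s_C$. It is *released at* $C$ if it is near the parent of $C$ but not near $C$. The triangle inequality and a packing argument give the following.

**Observation 1** *Every term is near the root, and a term near a cell is near its parent. So a term is released at most once along any path from the root. On each level, a term is near or released at only $O(1)$ cells.*

Terms that are not near a cell have short local expansions, as in the fast multipole method of Greengard and Rokhlin [11].

**Lemma 2** *If $i$ is not near $C$, one can compute in $\tilde O(1)$ time a polynomial $T_{i,C}$ of degree $O(L)$ with $|h_i-T_{i,C}|\le\eta/(WL)$ on $C$.*

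*Proof.* Let $t=\|O_i-Y_C\|$. For $X\in C$ we have $\|X-Y_C\|\le\sqrt d\,s_C/2\le t/8$. Hence $\|X-O_i\|=t\sqrt{1+u}$, where $u$ is a quadratic polynomial in $X$ and $|u|\le2\sqrt d\,s_C/t\le1/2$. Truncating the binomial series at order $k$ causes an error of at most $2t|u|^{k+1}\le4\sqrt d\,s_02^{-k}$. So $k=O(L)$ suffices. $\square$

### 2.1 Computational complexity

We use the following result of [16]. All planar regions covered by at least one disk can be visited in $O(n^2\log n)$ time, while the set $Q$ of disks covering the current region undergoes $O(n^2)$ insertions and deletions.

**Theorem 1** *For $d=2$, a $(1+\varepsilon)$-approximate point can be computed deterministically in $\tilde O(n^2)$ time.*

*Proof.* The function $g_Q=\sum_{i\in Q}w_ih_i$ is concave and $W$-Lipschitz. It is at most $g$, with equality on the closure of the current region. So it suffices to maximize each $g_Q$ over the root within $O(L^2\eta)$.

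At each cell $C$, store the sum of $w_iT_{i,C}$ over the terms $i\in Q$ released at $C$. At each cell of the last level, also store the sum of $w_ir_i$ over its near terms in $Q$. By Observation 1, only $O(nL)$ cells are involved and an update of $Q$ takes $\tilde O(1)$ time. Adding the stored functions along a path of cells containing $X$ gives $g_Q(X)$ within $O(\eta)$, in $\tilde O(1)$ time.

Consider now a concave $W$-Lipschitz function $\varphi$ on an interval of length $s_0$, whose values are available within $e\ge\eta$. Evaluate it at the trisection points $p<q$ and discard the outer third next to the smaller estimate. Suppose that this removes a maximizer $x$, say with $x\le p$. Concavity gives $\varphi(x)-\varphi(p)\le\varphi(p)-\varphi(q)\le2e$. So $O(L)$ rounds find a point whose value is within $O(Le)$ of the maximum.

The maximum of $g_Q$ over one coordinate is concave and $W$-Lipschitz in the other. Two nested searches therefore maximize $g_Q$ within $O(L^2\eta)$ in $\tilde O(1)$ time. $\square$

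## 3 A new algorithm

The new algorithm visits cells instead of regions. Once a term is released, it is either zero or almost a polynomial on each cell that its sphere misses. The difficulty lies in the spheres that cross a cell, since passing all of them to its children is too expensive.

Section 3.1 assigns each cell a *budget*. The budget decides when subdivision stops, and it bounds the weight of the spheres crossing any cell that contains an optimum. Section 3.2 replaces the crossing spheres by a small reweighted subset. Section 3.3 repeats this replacement at every level.

### 3.1 Budgets and candidate points

For a cell $C$ define three sets of terms:

- $N(C)$ contains the terms near $C$;
- $S(C)$ contains the terms released at $C$ whose ball meets $C$;
- $B(C)$ contains the terms not near $C$ whose sphere meets $C$.

The budget of $C$ is

$$\kappa(C)=\sum_{i\in N(C)}w_i\min\{s_C,r_i\}+\sum_{A\supseteq C}\ \sum_{i\in S(A)}w_i\frac{s_C^2}{s_A},$$

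where $A$ ranges over $C$ and its ancestors. Each term appears at most once, so $\kappa(C)\le Ws_C$. In particular, $\kappa(C)\le\eta$ on the last level.

**Lemma 3** *The sum of $\kappa(C)^{d/2}$ over all cells is $O(LM^{d/2})$.*

*Proof.* View $\kappa$ as a vector indexed by the cells. Since $d/2\ge1$, the triangle inequality holds for the $\ell_{d/2}$ norm. It is enough to show that the contribution of term $i$ has norm $O(L^{2/d}w_ir_i)$.

In the first sum, term $i$ contributes $O(L)$ entries, each at most $w_ir_i$.

For the second sum, fix $A$ with $i\in S(A)$. On each level, the cells $C\subseteq A$ satisfy $\sum(s_C/s_A)^d=1$. So the vector $(w_is_C^2/s_A)_{C\subseteq A}$ has norm $O(L^{2/d}w_is_A)$. Ball $i$ meets $A$ although $i$ is not near $A$, hence $s_A\le r_i$. There are $O(1)$ such cells $A$ per level, so their sides add up to $O(r_i)$. $\square$

Let $\mathcal T$ be the tree obtained from the root by splitting a cell exactly when $\kappa(C)>\eta$. It does not depend on any random choice, and by Lemma 3 it has $\tilde O(\varepsilon^{-d/2})$ cells. The centers of its leaves are the candidate points.

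**Lemma 4** *Let $X^*$ maximize $g$, and let $C$ be a cell containing $X^*$. Then*

*(a) $g(Y_C)\ge g(X^*)-O(\kappa(C))$;*

*(b) $s_C\sum_{i\in B(C)}w_i=O(\kappa(C))$.*

*Proof.* Let $I=\bigcup_{A\supseteq C}S(A)$, and note that $B(C)\subseteq I$. For a vector $v$ with $\|v\|\le2ds_C$ put

$$\Delta_i=h_i(X^*+v)_++h_i(X^*-v)_+-2h_i(X^*)_+ .$$

If $i\in N(C)$, then $\Delta_i\ge-2\min\{\|v\|,r_i\}$. If $i\notin N(C)\cup I$, then ball $i$ misses $C$ and $\Delta_i\ge0$.

Now let $i\in S(A)$ with $A\supseteq C$. Put $t=\|X^*-O_i\|\ge s_A$, $e_i=(X^*-O_i)/t$ and $b_i=h_i(X^*)$. We have

$$\|X^*\pm v-O_i\|\le t\pm e_i\cdot v+\frac{\|v\|^2}{2t}.$$

With the identity $(b-p)_++(b+p)_+-2b_+=(|p|-|b|)_+$, this gives

$$\Delta_i\ge(|e_i\cdot v|-|b_i|)_+-\|v\|^2/s_A .$$

Sum over all terms with weights $w_i$ and use $g(X^*\pm v)\le g(X^*)$:

$$\sum_{i\in I}w_i(|e_i\cdot v|-|b_i|)_+-O(\kappa(C))\ \le\ g(X^*+v)-g(X^*)\ \le\ 0. \tag{1}$$

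Taking $v=Y_C-X^*$ proves (a).

For (b), let $i\in B(C)$. Then $|b_i|\le\sqrt d\,s_C$, and some coordinate $j$ of $e_i$ has absolute value at least $1/\sqrt d$. If $v$ is $2ds_C$ times the $j$-th unit vector, then $|e_i\cdot v|-|b_i|\ge s_C$. Adding (1) over these $d$ choices of $v$ proves (b). $\square$

### 3.2 Thinning the spheres that cross a cell

Similar spheres are grouped, and each group is replaced by a few of its members in an unbiased way that preserves certain moments. At a given point, only the groups whose spheres pass on both sides of it cause an appreciable error. This idea comes from the approximation of zonoids by Bourgain and Lindenstrauss [5] and Matoušek [14]. The version below works for spheres of arbitrary radii and runs in nearly linear time.

**Lemma 5** *Let $C$ be a cell. Let nonnegative weights $u_i$ of sum at most $W$ be given on a list $\Lambda\subseteq B(C)$, and put $K=s_C\sum_iu_i$. A procedure $\mathsf{Thin}(C,u)$ computes, in $\tilde O(1+|\Lambda|)$ time, random weights $u_i'\ge0$ on $\Lambda$ such that:*

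*(a) $\mathbb E\,u_i'=u_i$ for all $i$, and $\sum_iu_i'=\sum_iu_i$;*

*(b) only $\tilde O(1+(K/\eta)^{d/2})$ of them are nonzero;*

*(c) for each fixed $X\in C$ and $\lambda\ge1$, with probability at least $1-2e^{-\lambda^2L}$,*

$$\Big|\sum_i(u_i'-u_i)\,h_i(X)_+\Big|=O(\lambda\eta/L).$$

*Proof.* Assume $K>0$. Put $s=s_C$, $\sigma=\eta/L^2$ and $\delta=\min\{1,\sigma/K\}$. Then $1/\delta\le2^{O(L)}$.

*Parameters.* Let $t_i=\|O_i-Y_C\|$, and associate with term $i$ the vector

$$a_i=(\alpha_i,e_i,\beta_i)=\Big(\frac{r_i^2-t_i^2}{2st_i},\ \frac{O_i-Y_C}{t_i},\ \frac{s}{2t_i}\Big).$$

Since $|r_i-t_i|\le\sqrt d\,s/2\le t_i/8$, it lies in $(-d,d)^{d+2}$.

For $X=Y_C+sx\in C$, define the linear function $\ell_X(\alpha,e,\beta)=\alpha+e\cdot x-\beta\|x\|^2$. Its coefficients are $O(1)$. Expanding $r_i^2-\|X-O_i\|^2$ gives

$$h_i(X)=\frac{2t_i}{r_i+\|X-O_i\|}\;s\,\ell_X(a_i).$$

Thus $h_i(X)$ has the sign of $\ell_X(a_i)$, and $|h_i(X)|\le2s|\ell_X(a_i)|$.

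*Groups.* Start from $[-d,d)^{d+2}$. Split a box into $2^{d+2}$ equal half-open boxes whenever its side exceeds $\delta$ and the vectors $a_i$ in it have total weight above $\delta^{d/2}\sum_iu_i$. The terms in each final nonempty box form a *group*. There are $O(L)$ levels, each with at most $\delta^{-d/2}$ split boxes. So there are $O(L\delta^{-d/2})$ groups, found in $O(L|\Lambda|)$ time.

*Rounding.* The polynomials $T_{i,C}$ lie in a space of dimension $J=O(L^d)$. Treat the groups independently. While a group has at least $J+2$ positive weights, choose $J+2$ of them and find a nonzero vector $c$ supported there with

$$\sum_ic_i=0,\qquad\sum_ic_iT_{i,C}=0 .$$

Let $p,q>0$ be the largest numbers for which $u+pc$ and $u-qc$ are nonnegative. Move to the first vector with probability $q/(p+q)$, and to the second otherwise.

A move takes $\tilde O(1)$ time and sets some weight to zero. It preserves the expected weights, the total weight of the group and its polynomial $\sum u_iT_{i,C}$. This proves (a), (b) and the time bound.

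*Error.* Fix $X$. For a group $\Gamma$ of total weight $u(\Gamma)$, let $Z_\Gamma=\sum_{i\in\Gamma}(u_i'-u_i)h_i(X)_+$. These variables are independent and have mean zero.

If all $h_i(X)\le0$ in $\Gamma$, then $Z_\Gamma=0$. If all $h_i(X)\ge0$, then $|Z_\Gamma|\le2u(\Gamma)\eta/(WL)$ by Lemma 2, because the polynomial is preserved. These groups contribute at most $2\eta/L$ in total.

Call the other groups *mixed*. If a mixed group has a box of side $\tau$, then $\ell_X$ vanishes somewhere in that box. Hence $|\ell_X|=O(\tau)$ on the box, and $|Z_\Gamma|=O(s\tau\,u(\Gamma))$. So the mixed groups with $\tau\le\delta$ contribute $O(\delta K)=O(\sigma)$ in total.

For each side $\tau>\delta$ there are $O(\tau^{-d})$ mixed groups. Indeed, the condition $\|e_i\|=1$ leaves $O(\tau^{1-d})$ positions for the $e$-part of the box, and there are $O(1/\tau)$ positions for its $\beta$-part. The vanishing of $\ell_X$ then leaves $O(1)$ positions for its $\alpha$-part.

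These boxes were not split, so each has $|Z_\Gamma|\le c_\Gamma$ with $c_\Gamma=O(\tau\delta^{d/2}K)$. As $d\ge2$,

$$\sum_\Gamma c_\Gamma^2=O\Big(\sum_{\tau>\delta}\tau^{2-d}\delta^dK^2\Big)=O(L\delta^2K^2)=O(L\sigma^2).$$

Hoeffding's inequality states that $\Pr(|\sum Z_\Gamma|>t)\le2\exp(-t^2/(2\sum c_\Gamma^2))$. So these groups contribute $O(\lambda L\sigma)=O(\lambda\eta/L)$ with the required probability. $\square$

### 3.3 Depth-first visit of the cells

Algorithm 1 visits part of $\mathcal T$. It carries a polynomial $\Pi$ and a sparse weight vector $u$, both passed by value and both zero at the root. Its output is the recorded point with the largest estimate, or an arbitrary point if nothing is recorded. The estimate at a point $X$ of the current cell $C$ is

$$\hat g(X)=\Pi(X)+\sum_iu_i\,h_i(X)_++\sum_{i\in N(C)}w_i\,h_i(X)_+ .$$

**Algorithm 1** The visit of a cell.

```
 1: procedure Visit(C, Π, u)
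 2:     compute N(C), S(C) and κ(C)
 3:     for i ∈ S(C) do u_i ← w_i
 4:     for each i with u_i > 0 whose sphere misses C do
 5:         if ball i contains C then Π ← Π + u_i T_{i,C}
 6:         u_i ← 0
 7:     if κ(C) ≤ η then
 8:         record Y_C with the estimate ĝ(Y_C)
 9:     else if s_C Σ_i u_i ≤ L² κ(C) then
10:         u ← Thin(C, u)
11:         for each child C' of C do Visit(C', Π, u)
```

After the loop on lines 4-6, $u$ is supported on $B(C)$. Along a path from the root, each term enters $u$ at most once and $\mathsf{Thin}$ preserves the total weight. This gives the next observation, and shows that Lemma 5 applies on line 10.

**Observation 2** *Along a path from the root, the weights removed on line 6 and the weights still in $u$ add up to at most $W$.*

**Lemma 6** *With probability at least $2/3$, the output $Y$ satisfies $g(Y)\ge\max g-O(\eta)$.*

*Proof.* We first bound the errors of the estimates. Fix a leaf of $\mathcal T$ with center $X$, and follow $\hat g(X)$ along the path to it.

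At the root, $\hat g(X)=g(X)$. Passing to a child and executing line 3 leaves the value unchanged, because a released term either enters $u$ or vanishes on the child. By Lemma 2 and Observation 2, all executions of lines 4-6 together change it by at most $\eta/L$. Conditionally on the past, each of the $O(L)$ calls to $\mathsf{Thin}$ changes it by $O(\lambda\eta/L)$, except with probability $2e^{-\lambda^2L}$.

There are $2^{O(L)}$ pairs formed by a leaf and one of its ancestors. So, for a large enough constant $\lambda$, all recorded estimates are within $O(\eta)$ of the true values with probability at least $5/6$.

Next, fix a maximizer $X^*$ of $g$. It lies in some ball, hence in some leaf $C^*$ of $\mathcal T$. Let $C$ be a proper ancestor of $C^*$. Let $u_i^C$ be the weight of term $i$ on line 9 at $C$, or $0$ if $C$ is not visited.

A weight starts at $w_i$, keeps its conditional mean under $\mathsf{Thin}$, and can otherwise only drop to zero. Hence $\mathbb E\,u_i^C\le w_i$, and Lemma 4(b) gives

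$$\mathbb E\Big[s_C\sum_iu_i^C\Big]=O(\kappa(C)).$$

By Markov's inequality, the test on line 9 fails at $C$ with probability $O(1/L^2)$. Therefore $C^*$ is reached with probability $1-O(1/L)\ge5/6$.

By Lemma 4(a), $g(Y_{C^*})\ge\max g-O(\eta)$. When $C^*$ is reached and all estimates are accurate, the output satisfies the claim. $\square$

### 3.4 Computational complexity

The sets $N(C)$ and $S(C)$ are found by scanning the near terms of the parent. The second sum in $\kappa(C)$ is one quarter of the same sum for the parent, plus $s_C\sum_{i\in S(C)}w_i$. By Observation 1, all work on near and newly released terms takes $\tilde O(n+|\mathcal T|)$ time.

The remaining work at a cell is $\tilde O(1)$, plus $\tilde O(1)$ for each nonzero weight received from its parent. By line 9 and Lemma 5(b), a cell $C$ passes $\tilde O(1+(\kappa(C)/\eta)^{d/2})$ weights to each child. By Lemma 3 the total is

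$$\tilde O\big(|\mathcal T|+(M/\eta)^{d/2}\big)=\tilde O(\varepsilon^{-d/2}).$$

Together with Lemmas 1 and 6, this proves the main result.

**Theorem 2** *For every fixed $d\ge2$, a randomized algorithm returns a $(1+\varepsilon)$-approximate point with probability at least $2/3$, in worst-case time*

$$\big(n+\varepsilon^{-d/2}\big)\log^{O(1)}(2n\omega/\varepsilon).$$

Running it $k$ times and keeping the point with the smallest $f$ lowers the failure probability to $3^{-k}$. Choosing the faster of the two algorithms gives the planar bound.

**Corollary 1** *A $(1+\varepsilon)$-approximate solution of the SSWPLD can be computed, with probability at least $1-1/n$, in time $\tilde O(n+\min\{1/\varepsilon,n^2\})$.*

**Finite precision.** Suppose that the data are binary fractions of $O(\log n)$ bits and $\varepsilon\ge n^{-O(1)}$. Then the same bounds hold for bit operations, after the following changes.

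Round $U$, $\rho$ and $s_0$ up to powers of two, which affects only the constants in Lemma 1. All geometric tests then compare algebraic numbers of constant degree with $O(L)$-bit descriptions, so they can be done exactly. Round the coefficients of $T_{i,C}$, written in the variable $(X-Y_C)/s_C$, to $O(L)$ bits. Lemma 2 still holds.

After each move of $\mathsf{Thin}$, round each changed weight, randomly and without bias, to an adjacent multiple of $2^{-L^2}$. Zero weights stay zero and expectations are preserved. There are $2^{O(L)}$ moves and all function values are at most $2^{O(L)}$ in absolute value. So each preserved sum drifts by at most $2^{-L^2+O(L)}$, which is absorbed by the error terms above. Finally, computing the estimates and the coin probabilities within $2^{-L^2}$ adds errors of the same order.

## 4 A lower bound

We use the randomized form of the Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi [12]. It states that for every $\delta>0$ there is a $k$ such that no bounded-error algorithm solves $k$-SAT on $N$ variables in time $O(2^{(1-\delta)N})$. In this section time is counted on a word RAM.

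The reduction has three steps. Step 1 encodes a formula by constraints on a few linear forms. Step 2 relates linear forms to distances. Step 3 builds the instance. We fix $k$ and a rational $\gamma$ with $0<\gamma\le1/(4d)$. Constants may depend on $d$, $k$ and $\gamma$, and $N$ is large.

### 4.1 Step 1: From clauses to linear forms

Constraints of the following kind also express the detection of arithmetic progressions, whose hardness is taken as a hypothesis in [8, 10]. Here hardness is derived from SETH. The random pattern in the proof is in the spirit of the $k$-universal sets of Alon, Bukh and Sudakov [3].

**Lemma 7** *From a $k$-CNF formula on $N$ variables one can compute:*

- *an integer $m=\Theta(2^{N/(d(1-2\gamma))})$;*
- *a set $\mathcal V$ of $O(1)$ nonzero vectors in $\mathbb Z_{\ge0}^d$ that contains the unit vectors and has $V:=\max_{v\in\mathcal V}\|v\|_1\le dm^{d\gamma}$;*
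- *sets $A_v\subseteq\{0,\dots,m\|v\|_1\}$ for $v\in\mathcal V$.*

*The formula is satisfiable if and only if some $x\in\mathbb Z^d$ has $v\cdot x\in A_v$ for all $v\in\mathcal V$. The computation takes $mVN^{O(1)}$ time.*

*Proof.* Let $B$ be a large constant. A *slot* is a pair $(j,p)$ with $1\le j\le d$ and $0\le p<B$. Declare each slot *empty* independently with probability $\gamma$. Pairs with $p$ outside this range also count as empty. A shift $\tau\in\{1,\dots,\lfloor\gamma B\rfloor\}$ *exposes* $(j,p)$ if $(j',p+(j-j')\tau)$ is empty for all $j'\ne j$.

Fix a set of at most $k$ slots. Whether $\tau$ exposes all of them depends on at most $kd$ pairs, and this event has probability at least $\gamma^{kd}$. Each pair matters for at most $k$ shifts. Hence $\Omega(B)$ shifts depend on disjoint sets of pairs, and all of them fail with probability $e^{-\Omega(B)}$.

There are $O(B^k)$ such sets of slots. A union bound and Hoeffding's inequality therefore give a pattern with two properties: every set of at most $k$ slots is exposed by a common shift, and at least $(1-2\gamma)dB$ slots are nonempty. Fix this pattern, which does not depend on the formula.

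Place $b=\lceil N/((1-2\gamma)dB)\rceil$ variables in each nonempty slot, adding dummy variables if needed. An assignment gives each nonempty slot a digit $x_{j,p}<2^b$, and empty slots get the digit $0$. Put $\beta=d2^b$, $m=\beta^B$ and $x_j=\sum_px_{j,p}\beta^p$. For the $j$-th unit vector, let $A_v$ be the set of all numbers $x_j$ of this form.

For each shift, add to $\mathcal V$ the vector $v_\tau=(\beta^\tau,\beta^{2\tau},\dots,\beta^{d\tau})$. No carries occur when $v_\tau\cdot x$ is summed in base $\beta$. If $\tau$ exposes $(j,p)$, the digit of this sum in position $p+j\tau$ is exactly $x_{j,p}$.

Assign each clause to a shift that exposes the slots of its variables. Let $A_{v_\tau}$ contain the integers in the stated range whose digits in the corresponding positions, read modulo $2^b$, satisfy all clauses assigned to $\tau$. The unit vectors force $x$ to encode an assignment, and the vectors $v_\tau$ then test all clauses. The bounds on $m$, $V$ and the time follow from the definitions. $\square$

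If some $A_v$ is empty, the formula is unsatisfiable. We assume that this does not happen.

### 4.2 Step 2: From linear forms to distances

Define $y=y(X)$ by $y_j=\|X\|^2-2X_j$. Near the origin this map has an analytic inverse $X=-y/2+O(\|y\|^2)$ with rational Taylor coefficients. For every point $a$ of the hyperplane $H=\{a:\sum_ja_j=1\}$,

$$\|X-a\|^2=\|a\|^2+a\cdot y. \tag{2}$$

So the distance from $a$ determines a linear form in $y$.

Let $E_1,\dots,E_d$ be the unit vectors and put

$$G(X)=\sum_{j=1}^d\big(\min\{\|X-E_j\|,4\}+\min\{\|X+E_j\|,4\}\big).$$

Near the origin, $G(X)=2d+(d-1)\|X\|^2+O(\|X\|^3)$. The $j$-th summand is at least $2$, with equality only on the segment $[-E_j,E_j]$, and these segments share only the origin. Also, $G\ge4d$ when $\|X\|\ge3$. By compactness,

$$G(X)\ge2d+\Omega(\min\{\|X\|,1\}^2). \tag{3}$$

Let $k_0=\lceil4/\gamma\rceil$.

**Lemma 8** *There is a finite set $\mathcal A_0$ of rational points of $H$, independent of the formula, with the following property. Let $\mathcal A$ be the disjoint union of $\mathcal A_0$ and the points $v/\|v\|_1$ for $v\in\mathcal V$. One can compute rational polynomials $p_a(u)=\sum_{l=2}^{k_0}c_{a,l}u^l$, with $|c_{a,l}|=O(1)$ and $c_{a,2}$ at least a positive constant, such that near the origin*

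$$G(X)=2d+\sum_{a\in\mathcal A}p_a(a\cdot y)+O(\|X\|^{k_0+1}).$$

*Proof.* Expand $G=2d+\sum_{l=2}^{k_0}G_l(y)+O(\|y\|^{k_0+1})$. Here $G_l$ is a rational homogeneous polynomial of degree $l$, and $G_2=(d-1)\|y\|^2/4$.

Scalar multiples of rational points of $H$ are dense in $\mathbb R^d$, and $l$-th powers of linear forms span the homogeneous polynomials of degree $l$. So we can choose $\mathcal A_0$ such that its powers $(a\cdot y)^l$ span these polynomials for every $l\le k_0$.

Subtract from $G_2$ a small positive multiple of $\sum_{a\in\mathcal A_0}(a\cdot y)^2$, leaving a positive definite form. The convex cone generated by all $(a\cdot y)^2$ with $a\in H$ rational is dense in the positive semidefinite cone, so it contains the interior of that cone. After enlarging $\mathcal A_0$, the form $G_2$ is therefore a combination of the squares $(a\cdot y)^2$, $a\in\mathcal A_0$, with all coefficients positive. They can be taken rational, since they solve a rational linear system.

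For each point $v/\|v\|_1$ take the polynomial $\mu u^2$, where $\mu>0$ is a rational constant. These $O(1)$ points have norm at most $1$. Their total contribution can be cancelled by changing the quadratic coefficients on $\mathcal A_0$ by $O(\mu)$, through a fixed linear map. For small $\mu$, those coefficients stay above a positive constant. The terms of degree at least $3$ use only $\mathcal A_0$. $\square$

Put $q_a(t)=p_a(t^2-\|a\|^2)$, so that $p_a(a\cdot y)=q_a(\|X-a\|)$ by (2). We have $q_a(\|a\|)=q_a'(\|a\|)=0$ and $q_a''(\|a\|)=8c_{a,2}\|a\|^2$. Since $1/\sqrt d\le\|a\|=O(1)$, the function $q_a''$ lies between two positive constants on an interval of constant length around $\|a\|$.

### 4.3 Step 3: Building the instance

Choose a rational $\theta=\Theta(m^{-\gamma})$ and put

$$\zeta=\frac{\theta}{2m\max_{a\in\mathcal A}\|a\|_1},\qquad\nu=\lceil NV/\zeta\rceil=O\big(Nm^{1+(d+1)\gamma}\big).$$

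Then $\nu\theta\ge N$. Also $\nu=O(m^2)$, so $\theta^{k_0+1}=O(\nu^{-2})$. A vector $x\in[0,m]^d$ is represented by the point $X$ near the origin with $y(X)=\zeta x-\theta\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

**Allowed distances.** For $a=v/\|v\|_1$, let $S_a=\{u/\|v\|_1:u\in A_v\}$. For $a\in\mathcal A_0$ with common denominator $D_a$, let $S_a$ contain all multiples of $1/D_a$ of absolute value at most $m\|a\|_1$. The latter sets impose no restriction on integer vectors in $[0,m]^d$. By (2), the allowed distances from $a$ are

$$R_a=\Big\{\sqrt{\|a\|^2-\theta+\zeta u}\ :\ u\in S_a\Big\}.$$

As $\zeta|u|\le\theta/2$, each $t\in R_a$ lies below $\|a\|$ by $\Theta(\theta)$, so $q_a'(t)=-\Theta(\theta)$. Move each such $t$ by $O(1/\nu)$ so that $q_a'(t)$ becomes a multiple of $1/\nu$, and call the resulting set $R_a'$.

Let $\psi_a$ be the upper envelope of the tangents to $q_a$ at the points of $R_a'$. It is convex and piecewise linear, and its slopes are negative multiples of $1/\nu$ of size $O(\theta)$. On an interval of constant length around $\|a\|$, Taylor's theorem gives

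$$q_a(t)-\psi_a(t)=\Theta\big(\operatorname{dist}(t,R_a')^2\big). \tag{4}$$

**The terms.** Let $\bar r=1+\max_a\|a\|$. The function $\nu\big(\psi_a(0)-\psi_a(\min\{t,\bar r\})\big)$ is concave and vanishes at $0$. Its slopes are integers that decrease from $O(\nu\theta)$ to $0$. So it is a sum of $O(\nu\theta)$ functions $\min\{t,r\}$, one for each unit drop of the slope.

Create the corresponding terms with center $a$ and weight $1$. Add $\nu$ copies of each of the $2d$ terms of $G$. The instance has $n=\Theta(\nu)$ terms and optimal value $z=O(\nu)$. Up to an additive constant, its objective is $\nu F$, where

$$F(X)=G(X)-\sum_{a\in\mathcal A}\psi_a\big(\min\{\|X-a\|,\bar r\}\big).$$

**Lemma 9** *If the formula is satisfiable, then $\min F\le2d+O(\nu^{-2})$. If $F(X)\le2d+N\nu^{-2}$, then the integer vector nearest to $(y(X)+\theta\mathbf 1)/\zeta$ satisfies the constraints of Lemma 7.*

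*Proof.* For $\|X\|=O(\theta)$, Lemma 8 and (4) give

$$F(X)=2d+\sum_{a\in\mathcal A}\Theta\big(\operatorname{dist}(\|X-a\|,R_a')^2\big)\pm O(\nu^{-2}). \tag{5}$$

If $x$ satisfies the constraints, the point representing it has norm $O(\theta)$ and has $\|X-a\|\in R_a$ for every $a$. This proves the first claim.

For the second, put $\rho=\min\{\|X\|,1\}$. Each $\psi_a$ is $O(\theta)$-Lipschitz, and $\psi_a(\|a\|)\le0$ by (4). So (3) gives

$$F(X)\ge2d+\Omega(\rho^2)-O(\theta\rho).$$

Since $N\nu^{-2}\le\theta^2$, the hypothesis forces $\|X\|=O(\theta)$. Then (5) gives $\operatorname{dist}(\|X-a\|,R_a)=O(\sqrt N/\nu)$ for every $a$.

Let $x=(y(X)+\theta\mathbf 1)/\zeta$. By (2) and $\nu\zeta\ge NV$,

$$\operatorname{dist}(a\cdot x,S_a)=O\big(1/(V\sqrt N)\big).$$

Applied to the unit vectors, this puts $x$ within $O(1/(V\sqrt N))$ of an integer vector $\bar x$. For every $v\in\mathcal V$ it follows that $\operatorname{dist}(v\cdot\bar x,A_v)=O(1/\sqrt N)<1$. This distance is an integer, so it is zero. $\square$

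### 4.4 Computational complexity

**Theorem 3** *Assume randomized SETH. Fix $d\ge2$, $2/d<\alpha\le2$ and $\delta>0$. No bounded-error algorithm finds a $(1+n^{-\alpha})$-approximate point in time $O(n^{\alpha d/2-\delta})$. This holds even for unit weights, with repeated terms allowed, and for coordinates and radii of $O(\log n)$ bits.*

*Proof.* Round the centers and radii of the instance above to binary fractions, within $\nu^{-3}$. This changes the objective by $O(\nu^{-2})$ everywhere. The tangent points are computed by bisection. Distinct slopes differ by at least $1/\nu$, so $O(\log\nu)$ bits also suffice to compute the breakpoints to this precision. The construction takes $nN^{O(1)}$ time.

Repeat every term $\lceil n^{2/\alpha-1}\rceil$ times. This only scales the objective, and it gives $n'=\Theta(n^{2/\alpha})$ terms with $(n')^{-\alpha}\le n^{-2}$. Since $z=O(\nu)$ before the repetition, a $(1+(n')^{-\alpha})$-approximate point satisfies $F(X)\le\min F+O(\nu^{-2})$.

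If the formula is satisfiable, Lemma 9 turns this point into a vector that satisfies the constraints of Lemma 7. Otherwise no such vector exists. Checking the vector therefore decides the formula.

With an algorithm as in the statement, the total time would be $n^{d-\delta'}N^{O(1)}$, where $\delta'=\min\{2\delta/\alpha,\ d-2/\alpha\}>0$. Moreover,

$$n\le N^{O(1)}\,2^{\frac Nd\cdot\frac{1+(d+1)\gamma}{1-2\gamma}} .$$

Choose $\gamma$ small in terms of $d$ and $\delta'$ only. The time becomes $O(2^{(1-\delta'')N})$ with $\delta''>0$ independent of $k$, contradicting SETH. $\square$

For $\alpha\le2/d$ the upper bound is nearly linear. Linear time is necessary, because a single term with a dominant radius can be hidden anywhere in the input. For $\alpha>2$ the lower bound for $\alpha=2$ still applies, and in the plane it matches Theorem 1.

## 5 Conclusions

An accurate solution of the SSWPLD does not require the enumeration of the regions. For polynomially bounded weight ratios, accuracy $n^{-\alpha}$ is reached in randomized time $\tilde O(n^{\max\{1,\min\{\alpha,2\}\}})$. Under randomized SETH this exponent is optimal for every $\alpha>0$. In dimension $d$, the corresponding exponent is $\max\{1,\alpha d/2\}$ for $0<\alpha\le2$.

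**Exact solutions.** Solving one Weber problem, for a region whose closure contains a $(1+\varepsilon)$-approximate point, can only lower the cost. It gives the exact optimum whenever every non-optimal region has value above $(1+\varepsilon)z$. It remains open whether $o(n^2)$ calls to an exact Weber solver, with polynomial additional work, suffice for all real inputs.

**Further questions.** We do not know whether Theorem 2 can be derandomized, or whether its logarithmic dependence on $\omega$ can be removed. The powers of $L$ have not been optimized, and the algorithm has not been implemented.
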